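\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\He}{\mathrm{He}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Minimax Regret of Nonlinear Representation Learning\\ in Sequential Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an agent that plays $S$ linear bandits of dimension $d$ one after another, each for $N$ rounds on an ellipsoid. The tasks follow an unknown representation, which may be nonlinear and may change over time. We assume only that it is one of $e^H$ candidates, and that an agent who knew it would have regret at most $\rho\sqrt N$ per task. For $N\gtrsim d^2\rho^2$, we prove that the minimax regret over all such problems is, up to logarithmic factors,
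\[
\sqrt N\,\min\big\{\,Sd,\ \ Sd^{2/3}\rho^{1/3}+\sqrt{dSH},\ \ (S+dH)\rho\,\big\}.
\]
Thus every representation can be learned at the price of about $dH$ additional tasks, without linearity, smoothness, task diversity, or separation between environments. The upper bound rests on the fact that a single cheap experiment suffices to replay any low-regret policy. The lower bound shows that $dH$ tasks can be necessary, and that the per-task regret can first stall at $d^{2/3}\rho^{1/3}\sqrt N$.
\end{abstract}

\section{INTRODUCTION}
Experience helps a decision maker because the tasks it meets are far from arbitrary. The tastes of listeners vary along a few factors, and a participant in a card-sorting test soon notices that the same three rules keep returning. A description of such regularity is called a \emph{representation}. An agent that knows the representation needs little exploration in a new task. The purpose of representation learning is to gain this advantage while acting.

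Qin, Menara, Oymak, Ching, and Pasqualetti \cite{Qin} formalized this goal for a sequence of $S$ linear bandits of dimension $d$, each lasting $N$ rounds. The sequence passes through $m$ environments, and the tasks of each environment lie in an $r$-dimensional subspace. If the tasks are diverse and consecutive subspaces are separated, their algorithm has regret $\tilde O(Sr\sqrt N+dr\sqrt{mSN})$, against $Sd\sqrt N$ for independent play. They name nonlinear representations as their first direction for future work.

The nonlinear problem is of a different kind, because there is no subspace to estimate. The best use of a representation may be an adaptive search in which each reward decides where to look next. Running one such search reveals little about how another would have fared. It is therefore unclear whether a general representation can be learned any faster than by trying the candidates one at a time. This paper shows that it can, and determines the price.

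\textbf{Related Work.\;}
Linear representations were first studied for bandits played simultaneously \cite{Yang21,Hu21,Yang22}. In the sequential model with one subspace, Duong, Wang, and Zhang \cite{Duong24,Duong26} removed the diversity assumption of \cite{Qin}. Their latest bound is $\tilde O(Sr\sqrt N+d(SN)^{2/3}+Sd^2+Nr)$. Lu et al.\ \cite{Lu} allow nonlinear features with linear heads in the simultaneous model, but their per-task regret retains the eluder dimension of the whole class. Work on learning a prior \cite{Kveton,Simchowitz} assumes identically distributed tasks.

A candidate representation can also be viewed as a bandit algorithm. The general method for combining such algorithms pays polynomially in their number \cite{Corral}, and logarithmic dependence is known for particular base algorithms \cite{Luo22}. Sharma and Suggala \cite{Sharma} evaluate a whole family of algorithms by simulation. They use offline tasks whose horizon is longer by up to the number of arms. Our simulation takes place inside the online task, and its cost counts as regret.

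We borrow several ideas. The link between regret and exploration on an ellipsoid is from \cite{RT}. The upper bounds use weighted majority \cite{LW}, the median trick \cite{NY}, Gaussian data splitting \cite{Leiner}, log-determinant bounds for Gaussian mixtures \cite{KakadeNg}, and tempered posteriors \cite{Zhang}. Non-Gaussian noise is handled by a signed-kernel reduction in the spirit of \cite{Lou}. The lower bound combines the energy argument of adaptive sensing \cite{ACD} with rewards that encode where to look next \cite{Amin} and with pointer constructions from query complexity \cite{GPW}.

\textbf{Contribution.\;}
We let a representation be an arbitrary set of tasks, and describe a problem by two numbers. The first is the \emph{effective dimension} $\rho$: knowing the representation permits regret $\rho\sqrt N$ per task. The second is the \emph{description length} $H$ of the representation, including its changes over time. Define
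\begin{align}\label{eq:psi}
\psi:=\min\big\{\,Sd,\ \ Sd^{2/3}\rho^{1/3}+\sqrt{dSH},\ \ (S+dH)\rho\,\big\}.
\end{align}
Our main result, Theorem~\ref{thm:minimax}, is that the minimax regret is $\tilde\Theta(\psi\sqrt N)$ when $N$ exceeds $d^2\rho^2$ by a polylogarithmic factor. Table~\ref{tab} shows the resulting learning curve. The first term of \eqref{eq:psi} is independent play, and we give a new algorithm for each of the other two. To our knowledge, no earlier result for this model approaches the known-representation regret for general nonlinear representations with logarithmic dependence on their number.

\begin{table}[h]
\centering
\caption{Minimax regret per task, divided by $\sqrt N$, up to logarithmic factors. Here $b_\star=d^{1/3}\rho^{2/3}$.}\label{tab}
\smallskip
\begin{tabular}{lccccc}
\toprule
$S/H$ & $\le 1/d$ & $1/d$ to $1/b_\star$ & $1/b_\star$ to $b_\star$ & $b_\star$ to $d$ & $\ge d$\\
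\midrule
$\psi/S$ & $d$ & $\sqrt{dH/S}$ & $d^{2/3}\rho^{1/3}$ & $\rho\,dH/S$ & $\rho$\\
\bottomrule
\end{tabular}
\end{table}

The rate is a worst case over all classes with given $\rho$ and $H$, and a particular class can be easier. The results are statistical, since the algorithms keep a weight for every candidate.

\textbf{Organization.\;}
Section~\ref{sec:setup} describes the model. Section~\ref{sec:fixed} attains the second term of \eqref{eq:psi}. Section~\ref{sec:detect} develops a test for mistakes, which the main algorithm of Section~\ref{sec:main} uses to attain the third term. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. All lemmas are proved in the Appendix.

\textbf{Notation.\;}
We assume $d,N\ge2$ and put $\lambda=\lceil\log_2(dSN)\rceil$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide absolute constants and absolute powers of $\lambda$, and $C,C_0,C_1,\dots$ are absolute constants. The canonical vectors are $e_1,\dots,e_d$, and $\|\cdot\|$ is the Euclidean norm. We write $\dir(v)=v/\|v\|$, with $\dir(0)=e_1$. For a probability measure $Q$, $Q(f)$ is the integral of $f$.

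\section{Problem Setup}\label{sec:setup}
The agent plays a fixed sequence of tasks $\theta_1,\dots,\theta_S\in\R^d$, each for $N$ rounds. At round $t\le T:=SN$ it takes an action $x_t\in\mathcal A$ and observes
\[
y_t=x_t^\top\theta_s+\eta_t,\qquad s=\lceil t/N\rceil .
\]
Given the past and $x_t$, the noise $\eta_t$ has mean zero and is $1$-sub-Gaussian. The regret is $R_T=\sum_t\big(\max_{x\in\mathcal A}x^\top\theta_s-x_t^\top\theta_s\big)$. As in \cite{Qin,Duong24,Duong26}, the action set is an ellipsoid and the norms of the tasks lie between two positive constants. A linear change of variables turns the ellipsoid into a ball.

\begin{assumption}[Linear bandits]\label{as:ball}
The set $\mathcal A$ is the unit ball, and every task lies in $\CD:=\{\theta:1\le\|\theta\|\le2\}$.
\end{assumption}

For a task $\theta$, we write $u=\dir(\theta)$ and define the \emph{loss} of an action by
\begin{align}\label{eq:loss}
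\ell(x):=1-x^\top u=\tfrac12\|x-u\|^2+\tfrac12(1-\|x\|^2).
\end{align}
The regret of $x$ is $\|\theta\|\ell(x)$. It lies between $\ell(x)$ and $2\ell(x)\le4$.

A \emph{representation} is any set $\Theta\subseteq\CD$. We call it \emph{$(n,V)$-solvable} if some policy, possibly randomized, has expected regret at most $V$ over $n$ rounds for every $\theta\in\Theta$ under $\CN(0,1)$ noise. It has \emph{effective dimension at most $\rho$} if it is $(N,\rho\sqrt N)$-solvable. For instance, an $r$-dimensional subspace has effective dimension $O(r)$.

\begin{assumption}[Representation class]\label{as:class}
The agent knows a finite class $\CH$ with $\log|\CH|\le H$, where $H\ge1$. Each hypothesis $h\in\CH$ is a sequence $(\Theta^h_1,\dots,\Theta^h_S)$ of $(n,V)$-solvable representations, where $n\le N$ and $V\ge1$. For some unknown $h^*\in\CH$, it holds that $\theta_s\in\Theta_s^{h^*}$ for all $s$.
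\end{assumption}

We denote by $\pi^h_s$ a policy that solves $\Theta^h_s$. The dependence on $s$ covers non-stationary environments, since the change times are part of $h$. We call $h$ \emph{stationary} if $\Theta^h_s$ does not depend on $s$. Our goal is to determine
\[
\mathcal R(\rho,H):=\sup_{\CH}\ \inf_{\text{agent}}\ \sup_{h^*,\ \text{tasks},\ \text{noise}}\E[R_T],
\]
where $\CH$ ranges over the classes in Assumption~\ref{as:class} with $(n,V)=(N,\rho\sqrt N)$.

\textbf{Independent Play.\;}
Since $\|\dir(v)-u\|\le2\|v-\theta\|/\|\theta\|$ for every $v\in\R^d$,
\begin{align}\label{eq:greedy}
\text{the regret of the action $\dir(v)$ is at most }2\|v-\theta\|^2 .
\end{align}
The \emph{standard policy} takes each $e_i$ for $\lceil\sqrt N\rceil$ rounds and then commits to the direction of the vector of average rewards. By \eqref{eq:greedy}, its regret is $O(d\sqrt N)$ per task.

\textbf{Reduction to Gaussian Noise.\;}
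Our algorithms are designed for Gaussian rewards. The next lemma shows that this costs only logarithmic factors.

\begin{lemma}[Gaussian rewards]\label{lem:gauss}
By repeating an action $x$ for $M=O(\lambda^3)$ rounds, the agent can produce a number whose conditional law given the past is within total variation distance $T^{-2}$ of $\CN(x^\top\theta_s,1)$.
\end{lemma}

An algorithm for Gaussian noise with horizon $\lfloor N/M\rfloor$ and regret $R'$ thus yields an algorithm for the original model with regret at most $MR'+4SM+4$. Theorems~\ref{thm:mix} and~\ref{thm:main} refer to the algorithms obtained in this way. In their descriptions and proofs the noise is $\CN(0,1)$, the letter $N$ denotes the shortened horizon, and $\lambda$ keeps its original value.

\section{Representation Learning with a Fixed Exploration Schedule}\label{sec:fixed}
\subsection{Mixture Representation Learning Algorithm}
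Our first algorithm, MixRepL, explores every task in the same way. It uses the representation only to denoise what it has seen. From a rough estimate $Z$ of the task, it draws a fictitious task near $Z$ and simulates $\pi_s^h$ on it, which takes no real rounds. The simulation yields a candidate $v=\bar y\bar x$, the average reward times the average action. A second estimate $Z'$ then selects among the candidates.

\begin{algorithm}[h]
\caption{MixRepL}\label{alg:mix}
\begin{algorithmic}[1]\small
\State \textbf{Input:} an integer $\tau\ge1$. \textbf{Initialize:} $p(h)=1/|\CH|$.
\For{$s=1,\dots,S$}
\State Take each $e_i$ for $2\tau$ rounds. Let $Z,Z'$ be the vectors of average rewards of the two halves.
\State Let $Q^h$ be the law of $\bar y\bar x$ when $\pi^h_s$ is simulated for $n$ rounds on a task drawn from $\CN(Z,I/\tau)$.
\State Put $g(v)=\exp(-\tau\|Z'-v\|^2/4)$. Draw $\hat\theta_s$ from the law proportional to $g(v)\sum_hp(h)Q^h(dv)$.
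\State Take $\dir(\hat\theta_s)$ until the task ends. Multiply each $p(h)$ by $Q^h(g)$ and normalize.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound of MixRepL]\label{thm:mix}
Under Assumptions~\ref{as:ball} and~\ref{as:class}, MixRepL satisfies
\[
\E[R_T]=\tilde O\Big(Sd\tau+\frac{N(H+S)}{\tau}+\frac{SNV}{\tau^2}+\frac{SNV}{n}\Big).
\]
\end{theorem}

Substituting $\tau=\big\lceil\sqrt N\max\{(\rho/d)^{1/3},\sqrt{H/(dS)}\}\big\rceil$ gives the second term of \eqref{eq:psi}.

\begin{corollary}\label{cor:mix}
If $(n,V)=(N,\rho\sqrt N)$ with $1\le\rho\le d\le N$, then $\E[R_T]=\tilde O\big((Sd^{2/3}\rho^{1/3}+\sqrt{dSH})\sqrt N\big)$.
\end{corollary}

\subsection{Analysis of Theorem~\ref{thm:mix}}
A policy with regret $V$ can measure only about $1+V/\tau$ directions more precisely than $Z$ does. The next lemma states that these directions account for all that the simulation misses.

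\begin{lemma}[Simulation from a rough estimate]\label{lem:kl}
Let a policy have regret at most $V$ over $n$ rounds on $\theta\in\CD$. Let $P_\vartheta$ be the law of its actions and rewards on $\vartheta\in\R^d$, and let $Q_z$ be the mixture of $P_\vartheta$ over $\vartheta\sim\CN(z,I/\tau)$. If $Z\sim\CN(\theta,I/\tau)$, then
\[
\E\,\KL(P_\theta\|Q_Z)\le\log(1+n)+2V/\tau .
\]
Moreover, $\E\|\bar y\bar x-\theta\|^2\le66V/n$ under $P_\theta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Exploration costs at most $8Sd\tau$. If it fills the tasks we are done, so assume that it does not. Multiplying $g$ by a factor that does not depend on $v$ leaves the algorithm unchanged. In task $s$ we may therefore replace it by
\[
g_s(v)=\exp\Big(-\frac\tau4\|v-\theta_s\|^2+\frac\tau2(Z'-\theta_s)^\top(v-\theta_s)\Big).
\]
Write $Q_s^h$ for $Q^h$ in task $s$, and put $\bar Q_s=\sum_hp(h)Q^h_s$ and $A_s=\bar Q_s(g_s)$. The vector $Z'$ is independent of $\bar Q_s$, and $\E g_s(v)=\exp(-\tau\|v-\theta_s\|^2/8)$ for fixed $v$. Hence
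\[
\E\big[A_s\,e^{\tau\|\hat\theta_s-\theta_s\|^2/8}\big]=\E\int g_s(v)\,e^{\tau\|v-\theta_s\|^2/8}\,\bar Q_s(dv)=1 .
\]
By Jensen's inequality, $\frac\tau8\E\|\hat\theta_s-\theta_s\|^2\le-\E\log A_s$. The weight updates telescope, so that
\[
\prod_sA_s=\frac1{|\CH|}\sum_h\prod_sQ_s^h(g_s)\ge e^{-H}\prod_sQ_s^{h^*}(g_s).
\]
Let $P_s$ be the law of $\bar y\bar x$ when $\pi_s^{h^*}$ runs on $\theta_s$. The variational formula for relative entropy gives $-\log Q_s^{h^*}(g_s)\le\KL(P_s\|Q_s^{h^*})-P_s(\log g_s)$. By data processing and Lemma~\ref{lem:kl}, the expectation of the right side is at most $\log(1+n)+2V/\tau+\frac\tau4\cdot66V/n$. Summing over $s$, we obtain
\[
\sum_s\E\|\hat\theta_s-\theta_s\|^2\le\frac8\tau\Big(H+S\log(1+n)+\frac{2SV}{\tau}\Big)+\frac{132SV}{n}.
\]
By \eqref{eq:greedy}, the regret after exploration is at most $2N$ times this sum.
\end{proof}

\section{Mistake Detection}\label{sec:detect}
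To do better, the agent must let candidate policies choose real actions, and it must notice when they mislead it. Following \cite{Qin}, we use random probing actions. Here they test whether a proposed unit vector $w$ is close to $u$.

Let $\delta=(dSN)^{-10}$. Let $k=\Theta(\lambda)$ be an odd integer, large enough that $e^{-k/8}\le\delta$ and that Lemma~\ref{lem:sketch} holds. A \emph{sketch at level} $\Delta\in(0,1]$ is taken as follows. Draw $G\in\R^{k\times d}$ with independent uniform entries $\pm1/\sqrt k$. Each row, multiplied by $\sqrt{k/d}$, is a unit vector, and we take it for $\lceil4d/\Delta^2\rceil$ rounds. Let $z\in\R^k$ be $\sqrt{d/k}$ times the vector of average rewards, and define
\[
\hat e(w)=\min_{1\le a\le2}\|z-aGw\| .
\]
A sketch uses at most $5kd/\Delta^2$ rounds.

\begin{lemma}[Accuracy of a sketch]\label{lem:sketch}
For any fixed unit vector $w$, with probability at least $1-\delta$,
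\begin{align}\label{eq:sketch}
\tfrac12\|w-u\|-\Delta\le\hat e(w)\le4\|w-u\|+\Delta .
\end{align}
\end{lemma}

Fine sketches are too expensive to take in every task. Algorithm~\ref{alg:probe} takes each one with a probability that limits its expected cost, according to a budget $W$.

\begin{algorithm}[h]
\caption{Probe$(w,\epsilon)$}\label{alg:probe}
\begin{algorithmic}[1]\small
\For{$\Delta\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\Delta\le1$}
\State With probability $\min\{1,W\Delta^2/d\}$, take a sketch at level $\Delta$.
\EndFor
\State Raise an \emph{alarm} if $\hat e(w)>5\Delta$ for one of the sketches taken. Otherwise $w$ \emph{passes}.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Mistake detection]\label{lem:probe}
Let $\epsilon\ge N^{-1/2}$, and let $\alpha$ be the probability that Probe$(w,\epsilon)$ raises an alarm.
\begin{enumerate}
\item[(a)] The probe uses at most $7kd/\epsilon^2$ rounds, and at most $5k\lambda W$ rounds in expectation.
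\item[(b)] If $\|w-u\|\le\epsilon$, then $\alpha\le\lambda\delta$.
\item[(c)] In all cases, $(1-\alpha)\|w-u\|^2\le144(1-\alpha)\epsilon^2+1152\,\alpha d/W+4\delta$.
\end{enumerate}
\end{lemma}

Part (c) replaces the separation assumption of \cite{Qin}. A small mistake may go unnoticed, but its cost is proportional to the probability of noticing it.

\section{The Main Algorithm: Audit-RepL}\label{sec:main}
\subsection{Audit-RepL}
By \eqref{eq:loss}, a run with total loss $V$ satisfies $\sum_t\|x_t-u\|^2\le2V$. However it adapts, it gathers at most $2V$ rounds' worth of information in any direction orthogonal to $u$. An experiment with $O(V)$ rounds in each coordinate, plus cheap rounds near $u$, is therefore more informative than every such run. The next lemma turns this into an exact simulation.

\begin{lemma}[Replay]\label{lem:replay}
Let $\Gamma\succ0$ and $Z\sim\CN(\theta,\Gamma^{-1})$. From $Z$, $\Gamma$, and independent randomness, one can generate a run of any policy on $\theta$, with the exact law, up to and including the first proposed action $x_t$ for which $\sum_{i\le t}x_ix_i^\top\prec\Gamma$ fails.
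\end{lemma}

We call such an experiment an \emph{audit}. It costs about $dV$ and evaluates all hypotheses at once. Two difficulties remain. The direction $u$ is unknown, and running a wrong policy for $n$ real rounds can be very costly. We handle both by running a committee of $k$ sampled policies in stages of doubling length. After each stage the committee proposes a direction. This direction is probed, restrains the committee in the next stage, and stands in for $u$ in an audit.

Let $J$ be the largest integer with $2^{J+1}-1\le n$, and set
\[
B=5300V,\qquad \tau=\lceil137B\rceil,\qquad \epsilon_j^2=16B\,2^{-j},\qquad W=NV/n .
\]
Given a sketch, the \emph{score} of actions $x_1,\dots,x_t$ with sum $X$ is
\[
\hat L=t-\|X\|+\|X\|\,\hat e(\dir(X))^2 .
\]
It estimates their total loss.

\begin{algorithm}[h]
\caption{Audit$(w_0,\dots,w_{j-1})$ in task $s$}\label{alg:audit}
\begin{algorithmic}[1]\small
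\State Take each canonical vector for $\tau$ rounds, and each $w_i$, $i<j$, for $2^{i+2}$ rounds.
\State Let $Z$ be the least-squares estimate from these rounds, and $\Gamma=\tau I+\sum_{i<j}2^{i+2}w_iw_i^\top$.
\State Take a sketch at level $\sqrt{V/n}$.
\For{$h\in\CH$}
\State Replay $\pi_s^h$ from $(Z,\Gamma)$ as in Lemma~\ref{lem:replay}, for at most $n$ actions.
\State Halve $p(h)$ if some prefix of the proposed actions has score above $1300V$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Audit-RepL}\label{alg:main}
\begin{algorithmic}[1]\small
\State \textbf{Initialize:} $p(h)=1$ for all $h\in\CH$.
\For{$s=1,\dots,S$}
\While{at most $N/2$ rounds of task $s$ have been used} \Comment{each iteration is an \emph{attempt}}
\State Draw $h_1,\dots,h_k$ independently in proportion to $p$. Start a fresh copy of each $\pi_s^{h_i}$. Set $w_0=e_1$.
\For{$j=0,\dots,J+1$}
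\State Run Probe$(w_j,\epsilon_j)$. On an alarm, run Audit$(w_0,\dots,w_{j-1})$ and end the attempt.
\State If $j=J+1$, commit to $w_j$ until the task ends.
\State Otherwise play \emph{stage} $j$: advance each remaining copy by $2^j$ real rounds.
\Statex \hspace{2.1cm} Drop a copy before its sum of $1-x^\top w_j$ in this stage would exceed $18B$.
\Statex \hspace{2.1cm} Let $\bar x_i$ be the average action of copy $i$ in this stage, or $0$ if it has been dropped.
\Statex \hspace{2.1cm} Let $w_{j+1}$ be a unit vector $w$ that minimizes the median of $\|w-\bar x_i\|$, $i\le k$.
\EndFor
\EndWhile
\State If the task has not ended, run the standard policy on its remaining rounds.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound of Audit-RepL]\label{thm:main}
Suppose that Assumptions~\ref{as:ball} and~\ref{as:class} hold with $\sqrt n\le V\le n$, and that $N\ge C_0\lambda^4(n+dV)$ for a sufficiently large $C_0$. Then Audit-RepL satisfies
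\[
\E[R_T]=\tilde O\Big(\frac{SNV}{n}+dHV\Big).
\]
\end{theorem}

An $(N,V)$-solvable set is $(n,V)$-solvable for all $n\le N$. Taking $V=\rho\sqrt N$ and $n=\lfloor N/(2C_0\lambda^4)\rfloor$ gives the third term of \eqref{eq:psi}.

\begin{corollary}\label{cor:main}
If all representations have effective dimension at most $\rho$, where $\rho\ge1$ and $N\ge4C_0^2\lambda^8d^2\rho^2$, then $\E[R_T]=\tilde O\big((S+dH)\rho\sqrt N\big)$.
\end{corollary}

\begin{remark}[Black-box use]
The proof uses only that $\pi_s^{h^*}$ has regret at most $V$ on the task $\theta_s$ that actually occurs. Audit-RepL therefore combines $e^H$ arbitrary single-task algorithms, provided that one of them has regret at most $V$ on each task of the sequence. No stability condition is needed, and the other algorithms may behave in any way.
\end{remark}

\subsection{Analysis of Theorem~\ref{thm:main}}
The main step is to bound the number of audits. Except with negligible probability, an alarm occurs only if a policy drawn from $p$ fails with probability above $1/4$. The audit then removes a constant fraction of the total weight in expectation.

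\begin{lemma}[Number of audits]\label{lem:audits}
Under the conditions of Theorem~\ref{thm:main}, the total number $A$ of audits satisfies $\E[A]\le12H+1$.
\end{lemma}

We also use a consequence of \eqref{eq:loss}. For unit vectors $w,w'$ and $x\in\mathcal A$,
\begin{align}\label{eq:tri}
1-x^\top w\le2(1-x^\top w')+\|w-w'\|^2 .
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $n/V\le V$ and $\epsilon_j^2\ge V/n\ge1/N$. By Lemma~\ref{lem:probe}(a), the probes of one attempt use $O(\lambda dV)$ rounds. So do the canonical actions and the sketch of an audit. Apart from the commitment, an attempt thus uses at most $N_0=O(\lambda(n+dV))$ rounds. For large $C_0$, the shortened horizon satisfies $N\ge2N_0$ and $N\ge(k+2)n$. Hence every attempt is completed. Each attempt ends with an audit or finishes a task, so there are at most $S+A$ attempts. We divide the regret into three parts.

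(a) \emph{Probes in the first attempt of each task.} There are at most $J+2=O(\lambda)$ of them per task. By Lemma~\ref{lem:probe}(a), their expected total cost is $O(\lambda^3SW)$.

(b) \emph{Costs charged to audits.} Every later attempt follows an audit, and we charge its probes to that audit. We also charge to each audit its canonical actions and its sketch. These charges are $O(\lambda dV)$ per audit. The standard policy costs $O(\min\{d\sqrt N,N\})$, and it runs only after more than $N/(2N_0)$ audits in the same task. Its cost per audit is
\[
O\big(N_0\min\{d/\sqrt N,1\}\big)=O\big(\lambda(dn/\sqrt N+dV)\big)=O(\lambda dV),
\]
because $n/\sqrt N\le\sqrt n\le V$. This part totals $O(\lambda dV\,\E[A])$.

(c) \emph{Stages, commitments, and the actions $w_j$ in audits.} These rounds occur only after the corresponding $w_j$ has passed. By \eqref{eq:tri} and the dropping rule, stage $j$ has loss at most $36kB+k2^j\|w_j-u\|^2$. Taking $w_j$ in an audit adds $2^{j+1}\|w_j-u\|^2$. A commitment has loss at most $N\|w_{J+1}-u\|^2$.

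The terms $36kB$ sum to $O(\lambda^2V)$ per attempt. For the other terms, put $c_j=(k+2)2^j$ for $j\le J$ and $c_{J+1}=N$, so that $c_j\le N$. We apply Lemma~\ref{lem:probe}(c) conditionally on the history before each probe. Since each alarm causes one audit, this gives
\[
\E\sum_{\text{passed probes}}c_j\|w_j-u\|^2\le144\,\E\sum_{\text{passed probes}}c_j\epsilon_j^2+1152\,\frac{Nd}{W}\,\E[A]+1 .
\]
Here $c_j\epsilon_j^2=O(\lambda V)$ for $j\le J$. The term $c_{J+1}\epsilon_{J+1}^2=O(W)$ occurs at most once per task. Also, $Nd/W=dn/V\le dV$. This part is therefore $O\big(\lambda^2V(S+\E[A])+SW+dV\E[A]\big)$.

Since $V\le W$, the three parts sum to $O\big(\lambda^3(SW+dV\E[A])\big)$. Lemma~\ref{lem:audits} completes the proof.
\end{proof}

\section{The Minimax Regret}\label{sec:lower}
\subsection{Lower Bound}
We now show that the best of our three strategies cannot be improved, even in a stationary environment.

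\begin{theorem}[Lower bound]\label{thm:lower}
Let $1\le\rho\le d$, $H\ge\log d$, and $N\ge d^2$. There is a class of at most $e^H$ stationary hypotheses, each a set of unit vectors of effective dimension at most $\rho$, on which every agent has worst-case expected regret $\tilde\Omega(\psi\sqrt N)$ under $\CN(0,1)$ noise.
\end{theorem}

The agent knows $d,S,N,\rho$, and $H$, so it can choose among the standard policy, Corollary~\ref{cor:mix}, and Corollary~\ref{cor:main}. Together with Theorem~\ref{thm:lower}, this proves our main result.

\begin{theorem}[Minimax regret]\label{thm:minimax}
Let $1\le\rho\le d$, $H\ge\max\{1,\log d\}$, and $N\ge4C_0^2\lambda^8d^2\rho^2$. Then
\[
\mathcal R(\rho,H)=\tilde\Theta\Big(\sqrt N\,\min\big\{Sd,\ Sd^{2/3}\rho^{1/3}+\sqrt{dSH},\ (S+dH)\rho\big\}\Big).
\]
\end{theorem}

\subsection{Analysis of Theorem~\ref{thm:lower}}
A hard task contains a tree of pointers. The root is a faint signal that locates two stronger signals, and so on down to the leaves, which carry most of the reward at stake. The representation tells the agent where the root is.

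\textbf{Construction.\;}
Take $q$ complete binary trees of depth $J$, and put $b=2^J$. (This $J$ is unrelated to that of Section~\ref{sec:main}.) Let $D$ be a multiple of $b$, and let $\omega\ge1$ satisfy $2^\omega\ge D^2$. Each node at depth $j$ owns its own \emph{block} of coordinates, which consists of $D2^{-j}$ \emph{slots} of $\omega$ coordinates each. The blocks occupy $q(J+1)D\omega$ coordinates in total. Set
\[
a^2=\frac{\sqrt{D/(Nb^3)}}{30(J+1)\omega},\qquad U=Nq\omega a^2b^2=\frac{q\sqrt{DbN}}{30(J+1)} .
\]
Each node has an \emph{address}, which is one of its slots. A node at depth $j$ holds in that slot a \emph{record} in $\{\pm a2^{j/2}\}^\omega$, and the rest of its block is zero. At an internal node, the signs encode the addresses of the two children through a fixed injection. At a leaf, the signs are free. The resulting \emph{forest} $\vartheta$ satisfies
\[
\|\vartheta\|^2=q\omega a^2\sum_{j\le J}4^j\le\frac{4U}{3N}.
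\]
A task consists of a positive first coordinate, an optional \emph{label} in $\{\pm a\}^\omega$, a forest, and zeros. The first coordinate is chosen to give unit norm, and it is the same for all tasks. This is possible because $U/N\le qD/(30\sqrt N)\le1/30$.

\begin{lemma}[Known roots]\label{lem:easy}
Let $\omega=2\lambda$, and let $\Theta$ be a set of labeled tasks. Suppose either that $q=1$ and the label determines the root address, or that the label determines the whole forest. Then $\Theta$ has effective dimension at most $C_1\lambda^5\sqrt{b^3/D}$, where $C_1\ge1$.
\end{lemma}

\begin{lemma}[Unknown roots]\label{lem:hard}
Consider a group of $g\le b$ consecutive tasks with a common fixed label, or none, and with common root addresses. Let the root addresses, the other addresses of each task, and the leaf signs of each task be uniform, mutually independent, and independent of the past. Then every agent has expected regret at least $gU/8$ on the group.
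\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give three classes, one of which has the required regret. In each case we bound an average over task sequences, and hence the worst case.

\textbf{Step 1.} Take $J=0$, $D=\omega=1$, $q=\min\{\lfloor\rho\rfloor,d-1\}\ge\rho/2$, and no label. Let the only hypothesis be the set of all such tasks. Always taking $e_1$ has regret at most $N\|\vartheta\|^2=U\le\rho\sqrt N$. Lemma~\ref{lem:hard} with $g=1$ gives regret at least $S\rho\sqrt N/480$.

Since $\psi\le Sd$, this proves the theorem if $d\le\lambda^c\rho$, where $c$ is a large absolute constant. From now on assume $d>\lambda^c\rho$, and put $\omega=2\lambda$. At least $S$ labels are then available. In both steps below, the forest occupies at most $d/2$ coordinates.

\textbf{Step 2.} Take $q=1$. Let $D$ be the largest power of two not exceeding $d/(4\lambda^2)$. Let $b$ be the largest power of two with $C_1\lambda^5\sqrt{b^3/D}\le\rho$. For large $c$ we have $D\ge C_1^2\lambda^{10}\rho$. Hence $1\le b\le D$ and $b=\tilde\Theta(d^{1/3}\rho^{2/3})$, so that
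\[
U=\tilde\Theta\big(d^{2/3}\rho^{1/3}\sqrt N\big),\qquad bU=\tilde\Theta\big(d\rho\sqrt N\big).
\]
Use $m=\min\{S,\lfloor H/\log d\rfloor\}$ labels. A hypothesis is a table that assigns a root address to each label, and its representation is the set of tasks consistent with the table. There are $D^m\le e^H$ tables. By Lemma~\ref{lem:easy}, each has effective dimension at most $\rho$.

Draw the table uniformly. For each label, present a group of $g=\min\{b,\lfloor S/m\rfloor\}$ tasks as in Lemma~\ref{lem:hard}, and repeat the last task to fill the sequence. Since $mg\ge\min\{mb,S/2\}$, the regret is at least
\[
mgU/8=\tilde\Omega\big(\sqrt N\min\{Sd^{2/3}\rho^{1/3},\ dH\rho\}\big).
\]

\textbf{Step 3.} If $H\le3\lambda S$, then $\sqrt{dSH}=\tilde O(Sd^{2/3}\rho^{1/3})$, and Steps 1 and 2 prove the theorem. Otherwise take $J=0$ and
\[
q=\Big\lfloor\min\Big\{\frac{H}{3\lambda S},\frac{d}{\lambda^c}\Big\}\Big\rfloor\ge1,\qquad D=\Big\lfloor\frac{d}{4\lambda q}\Big\rfloor\ge C_1^2\lambda^{10}.
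\]
A hypothesis is now a table that assigns a whole forest to each of $S$ labels. The logarithm of the number of tables is $Sq(\log D+\omega\log2)\le3\lambda Sq\le H$. By Lemma~\ref{lem:easy}, the effective dimension is at most $1$. Draw the table uniformly and present each label once. Lemma~\ref{lem:hard} with $g=1$ gives regret at least
\[
SU/8=\tilde\Omega\big(S\sqrt{dqN}\big)=\tilde\Omega\big(\sqrt N\min\{Sd,\sqrt{dSH}\}\big).
\]
The theorem follows from $\psi\le S\rho+\min\{Sd^{2/3}\rho^{1/3},dH\rho\}+\min\{Sd,\sqrt{dSH}\}$.
\end{proof}

\section{Illustrative Examples}\label{sec:examples}
Smooth representations are solvable at many horizons $n$, and tuning $n$ improves on Corollary~\ref{cor:main}. Let $r\ge1$, and let $\kappa=0$ or $\kappa\ge1$. Call a compact set $\CM\subset\R^d$ \emph{$(r,\kappa)$-flat} if every $\phi\in\CM$ has an $r$-dimensional subspace $E_\phi$ such that
\[
\dist(\phi'-\phi,E_\phi)\le\kappa\|\phi'-\phi\|^2\quad\text{for all }\phi'\in\CM .
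\]
This holds for compact $r$-dimensional submanifolds of reach at least $1/(2\kappa)$ \cite[Theorem~4.18]{Federer}.

\begin{lemma}[Flat representations]\label{lem:flat}
If $\CM$ is $(r,\kappa)$-flat and $C_2\lambda^2\kappa^4d^4\le n\le N$, then the set $\{\theta\in\CD:\dist(\theta,\CM)\le n^{-1/4}\}$ is $(n,C_2\lambda r\sqrt n)$-solvable.
\end{lemma}

\begin{corollary}[Changing nonlinear representations]\label{cor:flat}
Let $\mathcal F$ be a known family of $(r,\kappa)$-flat sets with an $N^{-1/4}$-net of size at most $e^P$ in the Hausdorff distance. Let the tasks come from at most $m$ consecutive environments, each contained in a member of $\mathcal F$, and let at most $K$ distinct members occur. The bounds $m$ and $K$ are known, and the change times are not. Put $H=KP+m\log(3KS)$. If $N\ge C\lambda^{10}(d^2r^2+\kappa^4d^4)$ for a large $C$, then an agent achieves
\[
\E[R_T]=\tilde O\big(Sr\sqrt N+r\sqrt{dHT}+\kappa^2d^3rH\big).
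\]
\end{corollary}

\begin{proof}
A hypothesis lists $K$ members of the net, the change times, and the member used in each environment. There are at most $e^H$ hypotheses. Apply Lemma~\ref{lem:flat} and Theorem~\ref{thm:main} with
\[
n=\min\Big\{\Big\lfloor\frac{N}{2C_0\lambda^4}\Big\rfloor,\ \Big\lceil\frac{T}{dH}+C_2\lambda^2\kappa^4d^4\Big\rceil\Big\},\qquad V=C_2\lambda r\sqrt n .
\]
The regret is $\tilde O(Tr/\sqrt n+dHr\sqrt n)$, which gives the claim. If $V>n$ or $T<dH$, the claim follows instead from $R_T\le4T$.
\end{proof}

\textbf{Nonlinear Decoders.\;}
Let $\theta_s=f_w(\alpha_s)$ with $\alpha_s\in[0,1]^r$, where $f_w$ has $p$ bounded parameters. Suppose that the images of the maps $f_w$ are $(r,\kappa)$-flat, and that $f_w$ is Lipschitz in $w$. If $p$ and the Lipschitz constant are polynomial in $dSN$, then $P=\tilde O(p)$. The regret is $\tilde O(r\sqrt N)$ per task once $S\ge d(Kp+m)$, for every sequence $\alpha_1,\dots,\alpha_S$.

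\textbf{Recurring Linear Rules.\;}
For the subspaces of \cite{Qin}, we have $\kappa=0$ and $P=\tilde O(dr)$. The regret is
\[
\tilde O\big(Sr\sqrt N+dr^{3/2}\sqrt{KT}+r\sqrt{dmT}\big),
\]
with no diversity or separation. If every environment is new, the overhead exceeds the term $dr\sqrt{mT}$ of \cite{Qin} by a factor $\sqrt r$. If a few rules keep returning, as in card sorting, it is smaller by a factor of up to $\sqrt d$. For a single subspace it grows as $\sqrt T$, against $T^{2/3}$ in \cite{Duong24,Duong26}, although the algorithm of \cite{Duong26} is efficient. We do not claim that the dependence on $r$ is optimal for this class.

\section{Concluding Remarks}\label{sec:conclusion}
We determined, up to logarithmic factors, the worst-case price of an unknown representation in sequential linear bandits on an ellipsoid. The price depends only on the description length of the representation and on the regret that knowing it permits. About $dH$ tasks always suffice to reach that regret. Fewer do not suffice in general, unless $\rho$ is already within logarithmic factors of $d$.

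Three questions remain open. When $N$ lies between $d^2$ and $d^2\rho^2$, an audit does not fit into one task, and our bounds match only for $S$ up to about $Hd^{1/3}\rho^{2/3}$. The replay argument uses the curvature of the action set and the lower bound on $\|\theta_s\|$, and we do not know the rate without them. Finally, it would be useful to find nonlinear classes for which the sampling and the audits can be done in polynomial time.

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:gauss}}
Let $\mu=x^\top\theta_s$, so that $|\mu|\le2$, and let $p\ge2$ be an integer. Take $x$ for $p$ rounds, with rewards $Y_1,\dots,Y_p$. Successive conditioning gives $\E[Y_1\cdots Y_j]=\mu^j$ and $\|Y_1\cdots Y_j\|_{L^p}\le(C\sqrt p)^j$ for an integer $C\ge1$.

Let $\varphi$ be the standard normal density and $\He_j$ the Hermite polynomials. We use the expansion $\varphi(z-t)=\varphi(z)\sum_{j\ge0}t^j\He_j(z)/j!$ and the hypercontractive bound $\|\He_j\|_{L^p(\varphi)}\le(p-1)^{j/2}\sqrt{j!}$ \cite[Theorem~5.10]{Janson}. Put $c=1/(4Cp)$ and
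\[
f(z)=\sum_{j=1}^pc^j\,Y_1\cdots Y_j\,\frac{\He_j(z)}{j!}.
\]
The agent draws $\tilde z$ from the density proportional to $\varphi(1+f)_+$. Since $\int\varphi(1+f)=1$, this density is within $L^1$ distance $2\int\varphi(1+f)_-$ of $\varphi(1+f)$. By Minkowski's inequality,
\[
\E\int\varphi(1+f)_-\le\E\int\varphi|f|^p\le\Big(\sum_{j\ge1}(cCp)^j\Big)^p\le3^{-p}.
\]
Moreover, $\E[\varphi(1+f)]$ is the expansion of $\varphi(\cdot-c\mu)$ truncated at order $p$. The remainder has $L^1$ norm at most $\sum_{j>p}(2c)^j\le4^{-p}$. Hence $\tilde z/c$ is within total variation distance $O(3^{-p})$ of $\CN(\mu,c^{-2})$, conditionally on the past.

The average of $c^{-2}$ such variables uses $O(p^3)$ rounds and is within $O(p^23^{-p})$ of $\CN(\mu,1)$. It remains to take for $p$ a large multiple of $\lambda$.\qed

\subsection*{Proof of Lemma~\ref{lem:kl}}
Put $\Lambda=\sum_tx_tx_t^\top$ and $\zeta=\sum_tx_t(y_t-x_t^\top\theta)$. The policy cancels from the likelihood ratio, so $dP_{\theta+v}/dP_\theta=\exp(\zeta^\top v-\frac12v^\top\Lambda v)$. Let $\xi=Z-\theta$ and $\Sigma=\tau I+\Lambda$. A Gaussian integral gives
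\[
\log\frac{dP_\theta}{dQ_Z}=\frac12\log\det\frac\Sigma\tau+\frac\tau2\|\xi\|^2-\frac12(\zeta+\tau\xi)^\top\Sigma^{-1}(\zeta+\tau\xi).
\]
In $\E\,\KL(P_\theta\|Q_Z)$, the vector $\xi$ is independent of the run. The average of the right side over $\xi$ is at most
\[
\frac12\log\det\frac\Sigma\tau+\frac12\operatorname{tr}(I-\tau\Sigma^{-1})\le\log\det\frac\Sigma\tau,
\]
because $1-1/t\le\log t$. Write $\Lambda$ in an orthonormal basis that starts with $u$. Its first diagonal entry is at most $n$. The others sum to at most $\sum_t\|x_t-u\|^2\le2\sum_t\ell(x_t)$. Hadamard's inequality gives $\log\det(\Sigma/\tau)\le\log(1+n)+\frac2\tau\sum_t\ell(x_t)$, and the first claim follows.

For the second claim, let $\bar\eta$ be the average noise. We have $\bar y\bar x-\theta=(\bar y-\|\theta\|)\bar x+\|\theta\|(\bar x-u)$ and $\bar y-\|\theta\|=(\bar x-u)^\top\theta+\bar\eta$. Hence $\|\bar y\bar x-\theta\|\le4\|\bar x-u\|+|\bar\eta|$. By convexity, $\E\|\bar x-u\|^2\le2V/n$. Therefore $\E\|\bar y\bar x-\theta\|^2\le64V/n+2/n\le66V/n$.\qed

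\subsection*{Proofs of Lemmas~\ref{lem:sketch} and~\ref{lem:probe}}
We have $z=G\theta+\xi$, where the entries of $\xi$ are independent centered Gaussians of variance at most $\Delta^2/(4k)$. So $\|\xi\|\le\Delta$, except with probability $e^{-\Omega(k)}$. The rows of $\sqrt k\,G$ are independent, isotropic, and sub-Gaussian. By \cite[Theorem~4.6.1]{Vershynin}, it holds that $\frac12\|v\|\le\|Gv\|\le2\|v\|$ for all $v$ in the span of $\theta$ and $w$, except with probability $2e^{-\Omega(k)}$. Next,
\[
\|\theta-aw\|^2=(\|\theta\|-a)^2+a\|\theta\|\,\|w-u\|^2 .
\]
The minimum of $\|\theta-aw\|$ over $a\in[1,2]$ thus lies between $\|w-u\|$ and $2\|w-u\|$. This proves \eqref{eq:sketch}.

A probe has at most $\lambda$ levels. Level $\Delta$ uses at most $5kd/\Delta^2$ rounds, and at most $5kW$ in expectation. Summing gives (a). If $\|w-u\|\le\epsilon\le\Delta$, then \eqref{eq:sketch} implies $\hat e(w)\le5\Delta$, which gives (b).

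For (c), put $e=\|w-u\|\le2$. The claim is clear if $e\le12\epsilon$. Otherwise some level satisfies $12\Delta<e\le24\Delta$, and there \eqref{eq:sketch} implies $\hat e(w)>5\Delta$. Hence $\alpha\ge(1-\delta)\min\{1,W\Delta^2/d\}$. If the minimum is $1$, then $(1-\alpha)e^2\le4\delta$. If not, then $e^2\le576\Delta^2\le1152\,\alpha d/W$.\qed

\subsection*{Proof of Lemma~\ref{lem:replay}}
We maintain a pair $(\zeta,\Gamma)$ such that $\zeta\sim\CN(\Gamma\theta,\Gamma)$ given the run so far. Initially $\zeta=\Gamma Z$. Suppose that the policy proposes $x$ with $\Gamma'=\Gamma-xx^\top\succ0$, which is equivalent to $x^\top\Gamma^{-1}x<1$. Draw a fresh $\xi\sim\CN(0,1)$ and set
\[
y=x^\top\Gamma^{-1}\zeta+\sqrt{1-x^\top\Gamma^{-1}x}\;\xi,\qquad\zeta'=\zeta-xy .
\]
Conditionally, $(y,\zeta)$ is jointly Gaussian, with $y\sim\CN(x^\top\theta,1)$ and $\operatorname{Cov}(\zeta,y)=x$. It follows that $\zeta'$ is independent of $y$ and has law $\CN(\Gamma'\theta,\Gamma')$. We give the reward $y$ to the policy and continue with $(\zeta',\Gamma')$.\qed

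\subsection*{Proof of Lemma~\ref{lem:audits}}
Condition on the history at the start of an attempt in task $s$. A \emph{free run} draws $h$ in proportion to $p$ and runs $\pi_s^h$ on $\theta_s$ for $n$ rounds without interruption. Let $f_j$ be the probability that a free run has loss above $B$ in its first $2^{j+1}-1$ rounds. Let $j^*$ be the first $j\in\{0,\dots,J\}$ with $f_j>1/4$, and let $j^*=J+1$ if there is none. Call an audit \emph{regular} if its alarm occurs at some $j>j^*$ and $\|w_{j^*}-u\|\le\epsilon_{j^*}$. This property is determined before the audit begins.

\textbf{Step 1: irregular audits are rare.} The $k$ copies can be realized as prefixes of $k$ independent free runs. Call a run good if its loss in the first $2^{j^*}-1$ rounds is at most $B$. Each run is good with probability at least $3/4$. By Hoeffding's inequality, a majority is good except with probability $e^{-k/8}\le\delta$.

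On this event, every $w_j$ with $j\le j^*$ that is computed satisfies $\|w_j-u\|\le\epsilon_j$. Indeed, this holds for $j=0$ because $\epsilon_0\ge2$. Suppose that it holds up to some $j<j^*$. By \eqref{eq:tri}, the sum of a good copy in any stage $i\le j$ is at most $2B+2^i\epsilon_i^2=18B$. So no good copy has been dropped. By \eqref{eq:loss} and convexity, the averages $\bar x_i$ of the good copies in stage $j$ lie within $\gamma=\sqrt{2B2^{-j}}$ of $u$. The vector $u$ competes in the definition of $w_{j+1}$, so a majority of the averages also lie within $\gamma$ of $w_{j+1}$. Two majorities intersect, and hence $\|w_{j+1}-u\|\le2\gamma=\epsilon_{j+1}$.

By Lemma~\ref{lem:probe}(b), the attempt ends in an irregular audit with probability at most $\delta+(J+2)\lambda\delta\le3\lambda^2\delta$. There are at most $T$ attempts. The number $A'$ of irregular audits thus satisfies $\E[A']\le3\lambda^2\delta T\le1/10$.

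\textbf{Step 2: scores measure losses.} Condition on the history before a regular audit. Its estimate satisfies $Z\sim\CN(\theta_s,\Gamma^{-1})$, and its sketch is independent of the replays. A prefix of $t\le n$ actions with sum $X$ has total loss
\[
L=t-\|X\|+\tfrac12\|X\|\,\|\dir(X)-u\|^2 .
\]
The sketch has level $\Delta=\sqrt{V/n}$, so $\|X\|\Delta^2\le V$. Thus \eqref{eq:sketch} implies $\hat L\le64L+2V$ and $L\le4\hat L+4V$. For each fixed $h$, these inequalities hold for all prefixes except with probability $n\delta$. When they hold, $p(h)$ is halved if some prefix has $L>B$, and it is not halved if all prefixes have $L\le20V$. By Lemma~\ref{lem:replay} and Markov's inequality, $p(h^*)$ is halved with probability at most $1/20+n\delta$.

\textbf{Step 3: the replay runs long enough.} Let $w=w_{j^*}$. Consider $t<2^{j^*+1}$ actions with total loss at most $B$. Then $\sum_i\|x_i-w\|^2\le4B+2t\epsilon_{j^*}^2\le68B$. Since $xx^\top\preceq2ww^\top+2\|x-w\|^2I$, we get
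\[
\sum_{i\le t}x_ix_i^\top\preceq2^{j^*+2}ww^\top+136B\,I\prec\Gamma .
\]
Consequently, if the loss of a run exceeds $B$ within its first $2^{j^*+1}-1$ actions, the replay reaches the action at which this first happens. Let $F$ be the fraction of the total weight held by the hypotheses that are halved. By Step 2, $\E[F]\ge f_{j^*}-n\delta\ge1/4-n\delta$.

\textbf{Step 4: the potential.} Let $\Psi=\log\big(\sum_hp(h)/p(h^*)\big)$. It is nonnegative and initially at most $H$. An audit changes it by $\log(1-F/2)$, plus $\log2$ if $p(h^*)$ is halved. An irregular audit therefore adds at most $\log2$. The expected change in a regular audit is at most
\[
-\tfrac12\big(\tfrac14-n\delta\big)+\big(\tfrac1{20}+n\delta\big)\log2\le-\tfrac1{12}.
\]
Hence $0\le H-\frac1{12}\E[A-A']+\E[A']\log2$, and so $\E[A]\le12H+10\,\E[A']\le12H+1$.\qed

\subsection*{Proof of Lemma~\ref{lem:easy}}
The sign of a coordinate of magnitude $\gamma\le1$ can be read in $\lceil2\lambda/\gamma^2\rceil\le3\lambda/\gamma^2$ rounds, with error probability at most $e^{-\lambda}\le1/(dN)$. The policy first reads the label, in at most $3\lambda\omega/a^2$ rounds. In the second case it then knows the task.

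In the first case it knows the root address and reads the tree level by level. Depth $j$ has $2^j\omega$ coordinates to read, each of squared magnitude $a^22^j$. So each depth also takes at most $3\lambda\omega/a^2$ rounds.

The policy then commits to the task that it has read, which is correct with probability at least $1-1/N$. Its regret is at most $6(J+2)\lambda\omega/a^2+2$. This is $O(\lambda^5\sqrt{Nb^3/D})$, because $J+1\le\lambda$ and $\omega/a^2=30(J+1)\omega^2\sqrt{Nb^3/D}$.\qed

\subsection*{Proof of Lemma~\ref{lem:hard}}
We may assume that the expected regret on the group is at most $gU$. Let $z_t$ be the part of $x_t$ in the forest coordinates. By \eqref{eq:loss}, the regret of round $t$ is at least $\frac12\|z_t-\vartheta\|^2$, where $\vartheta$ is the current forest. The \emph{energy} spent on a set of coordinates is the sum, over rounds, of the squares of those coordinates of the actions. Let $\mathcal E_j$ be the energy spent on all blocks of depth $j$ during the group. From $\|z_t\|^2\le2\|z_t-\vartheta\|^2+2\|\vartheta\|^2$ we get
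\begin{align}\label{eq:energy}
\sum_j\E[\mathcal E_j]\le4gU+\tfrac83gU\le7gU .
\end{align}

\textbf{Step 1: a truncated agent.} Fix a task $s$ of the group and a leaf, with path $v_0,\dots,v_J$ from its root. Put $\beta=D/(16(J+1)^2\omega a^2)$. Give the block of $v_0$ an energy budget $\beta$ over the whole group. For $j\ge1$, give the block of $v_j$ a budget $\beta4^{-j}$ within task $s$. The truncated agent follows the original one until the next action would exceed a budget, and takes the zero action from then on.

\textbf{Step 2: deleting the path.} For $j=-1,\dots,J$, let $P_j$ be the joint law of all addresses, signs, actions, and rewards of the truncated agent when the records of $v_0,\dots,v_j$ are left out of the mean rewards. The record of $v_0$ is left out in every task of the group, and the others only in task $s$. All other coordinates are unchanged. Thus $P_{-1}$ is the true law.

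The address of $v_j$ affects the tasks only through the record of $v_j$ and, if $j\ge1$, that of its parent. Under $P_j$ it is therefore uniform on $D2^{-j}$ slots and independent of the actions. The expected energy in its slot, over the period of its budget, is at most $\beta4^{-j}/(D2^{-j})$. The record has squared norm $\omega a^22^j$. The chain rule and the Cauchy--Schwarz inequality give
\[
\KL(P_j\|P_{j-1})\le\frac12\,\omega a^22^j\,\frac{\beta4^{-j}}{D2^{-j}}=\frac1{32(J+1)^2}.
\]
By Pinsker's inequality and the triangle inequality, the total variation distance between $P_{-1}$ and $P_J$ is at most $1/8$.

\textbf{Step 3: the leaf is missed.} Let $z'_t$ and $\vartheta'$ be the parts of $z_t$ and of the forest of task $s$ in the block of $v_J$. Then $\|\vartheta'\|^2=\omega a^2b$. Let $\mathcal B$ be the event
\[
\sum_{t\text{ in task }s}\|z'_t-\vartheta'\|^2\ge N\omega a^2b .
\]
Under $P_J$, the signs of this leaf are uniform and independent of the actions and the addresses. By the parallelogram law, at least one of $\vartheta'$ and $-\vartheta'$ satisfies the inequality. Hence $P_J(\mathcal B)\ge1/2$, and $P_{-1}(\mathcal B)\ge3/8$.

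\textbf{Step 4: removing the truncation.} Under the true law, the two agents coincide unless the original one exceeds a budget. Apply Markov's inequality to each budget, and average over the $gqb$ choices of a task and a leaf. By $g\le b$ and \eqref{eq:energy}, the average probability of exceeding a budget is at most
\[
\frac{\E[\mathcal E_0]}{q\beta}+\sum_{j\ge1}\frac{\E[\mathcal E_j]}{gq2^j\,\beta4^{-j}}\le\frac{b}{gq\beta}\sum_j\E[\mathcal E_j]\le\frac{7bU}{q\beta}=\frac{112}{900}<\frac18 .
\]
For the original agent, the event $\mathcal B$ thus has average probability at least $1/4$. The leaf blocks are disjoint, so the expected regret is at least $\frac12\cdot gqb\cdot\frac14\cdot N\omega a^2b=gU/8$.\qed

\subsection*{Proof of Lemma~\ref{lem:flat}}
Choose $\theta^\circ\in\CM$ with $\|\theta-\theta^\circ\|\le n^{-1/4}$. Suppose first that $\kappa\ge1$. The policy takes each $e_i$ for $\lceil C\lambda\kappa^2d\rceil$ rounds, and lets $\hat\theta$ be the vector of average rewards. It then repeats the following step $\lambda$ times, and finally commits to $\dir(\hat\theta)$.

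Let $\phi\in\CM$ be nearest to $\hat\theta$, and let $\Pi$ be the projection onto $E_\phi$. Estimate $\Pi\theta$ by taking each vector of an orthonormal basis of $E_\phi$ for $\lceil\sqrt n\rceil$ rounds. Replace $\hat\theta$ by $(I-\Pi)\phi$ plus this estimate.

For large $C$, with probability at least $1-1/N$, the initial noise has norm at most $1/(16\kappa)$ and the noise in every step has norm at most $C\sqrt{\lambda r}\,n^{-1/4}$. Put $\gamma=(C+1)\sqrt{\lambda r}\,n^{-1/4}$. For large $C_2$, we have $\gamma\le1/(16\kappa)$. The error $e=\|\hat\theta-\theta^\circ\|$ is then initially at most $1/(8\kappa)$.

Since $\|\phi-\theta^\circ\|\le2e$, flatness bounds the error after a step by $4\kappa e^2+\gamma\le e/2+\gamma$. The error therefore stays at most $1/(8\kappa)$, and it ends at most $2^{-\lambda}+2\gamma$. By \eqref{eq:greedy}, the regret is $O(\lambda\kappa^2d^2+\lambda r\sqrt n+n\gamma^2+1)=O(\lambda r\sqrt n)$.

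If $\kappa=0$, the policy skips the initial rounds and performs one step from any $\phi\in\CM$. This step already gives $e\le\gamma$.\qed

\end{document}
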